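\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Assumption}
\newtheorem{algo}{Algorithm}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Short Proof of Consistent Causal Inference for High-Dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Cordoni and Sancetta on causal graph estimation in a sparse Gaussian copula vector autoregression. The theorem says that the PC algorithm, applied to a rank based estimator of the innovation covariance, fails with probability smaller than any negative power of the sample size. The proof uses the fact that the whole latent sample is a well conditioned Gaussian vector. This yields one event on which the rank correlations are accurate, and on that event the argument is deterministic. Mixing coefficients, empirical processes, compatibility constants and union bounds over conditioning sets are not needed. Lasso and CLIME are treated together. When the columns of the precision matrix have bounded $\ell_1$ norm, the same proof allows for less sparsity than the original.
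\end{abstract}

\section{Introduction}

The contemporaneous causal relations in a vector autoregression (VAR) can be described by a directed acyclic graph (DAG) on its innovations. Cordoni and Sancetta (2023), henceforth CS, estimate this graph when the VAR is high dimensional and is only observed through unknown monotone transformations. They compute rank correlations, select the support of a precision matrix by Lasso or CLIME, refit on that support, and run the PC algorithm. Their main result (CS, Theorem 8) bounds the probability of a wrong graph by $O(n^{-p})$ for every $p$. It requires $2\eta_c+3\eta_s<1$, where $n^{\eta_s}$ is the order of the sparsity and $n^{-\eta_c}$ that of the weakest nonzero partial correlation.

In this paper we prove this theorem, for the same estimators, by a shorter route. The reason for the result can be stated at once. Up to logarithms, rank correlations have errors of order $n^{-1/2}$. With $s$ nonzero entries per column, the refitted precision matrix then has an error of order $s^{3/2}n^{-1/2}$ in operator norm. This norm controls all partial correlations simultaneously. Hence every test is correct when $s^{3/2}n^{-1/2}$ is of smaller order than $n^{-\eta_c}$, which is the stated condition.

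Two hypotheses that CS use in their proofs are made explicit here. One is the lower bound on partial correlations. The other concerns the Lasso threshold, and is only relevant if the $\ell_1$ norm of the precision matrix diverges. Examples show that the conclusion can fail without either of them.

\subsection{Relation to Other Work}

The only earlier proof that we know is the one in CS, which goes through nineteen supplementary lemmas. It combines a mixing bound (Han and Wu, 2019), a Bernstein inequality for mixing sequences (Merlev\`ede et al., 2009) and bracketing for the empirical distribution function. It then imports results on Lasso (van de Geer and B\"uhlmann, 2009), CLIME (Cai et al., 2011) and refitting (Le and Zhong, 2021). Finally, it follows Kalisch and B\"uhlmann (2007) in using the sampling law of partial correlations and adding up the error probabilities of the tests. We use none of these results. Our inputs are two textbook concentration inequalities, Sheppard's formula, and the correctness of the PC algorithm when its tests make no error.

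Several of our devices come from elsewhere. The closest argument is that of Harris and Drton (2013), who analyse the PC algorithm for independent data by propagating the error in rank correlations deterministically. Their setting has no lags, selection or refitting. Splitting independent noise off a Gaussian vector in order to handle sign functions is due to Barber and Kolar (2018, Lemma 4.5). Zou and Vershynin (2026) turn it into a bounded differences inequality; see also Roth (2026). Our Lemma \ref{L_gauss} is their argument with differences that may depend on the point. Earlier bounds on rank correlation matrices include Mitra and Zhang (2014) for independent data and Fan et al. (2023) for the present model.

In the selection step, we use the criterion of Liu and Luo (2015), restrict it to an $\ell_1$ ball in the manner of Loh and Wainwright (2012), and multiply the residual by the precision matrix as in Cai et al. (2011). Lemma \ref{L_path} is a familiar property of stable processes (Basu and Michailidis, 2015). The calculation of the mean of Spearman's rho adapts Moran (1948).

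\subsection{Outline of the Paper}

Sections \ref{S_model} to \ref{S_algos} recall the model, its causal graph and the estimators. Section \ref{S_asym} contains the assumptions and the results, and Section \ref{S_concl} some final remarks. The two examples are in the Appendix and play no part in the proofs. Complete proofs are in Section \ref{S_proofs}.

\section{The Model\label{S_model}}

We observe $X_0,\dots,X_n\in\mathbb{R}^K$. For unknown monotone functions $f_k$, the variables $Z_{t,k}=f_k(X_{t,k})$ are standard normal and form a stationary process with
\begin{equation}
Z_t=AZ_{t-1}+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d.}\ \mathcal{N}(0,\Sigma_\varepsilon).\label{E_var}
\end{equation}
Changing the signs of coordinates of $Z_t$ if necessary, we take each $f_k$ nondecreasing. Let $\Sigma$ be the covariance matrix of $(Z_t',Z_{t-1}')'$ and $\Theta=\Sigma^{-1}$. We write $\Theta_{i,j}$ for entries and $\Theta_{11},\Theta_{12}$ for the two upper $K\times K$ blocks. Partitioned inversion gives
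\[
\Sigma_\varepsilon=\Theta_{11}^{-1},\qquad A=-\Theta_{11}^{-1}\Theta_{12},\qquad \Theta_{i,i}\geq 1/\Sigma_{i,i}=1 .
\]

\section{Identification\label{S_ident}}

Let $\Xi_{i,j|\mathbf{k}}$ be the partial correlation of $\varepsilon_{t,i}$ and $\varepsilon_{t,j}$ given the innovations indexed by a set $\mathbf{k}$. If $P$ is the inverse of the principal submatrix of $\Sigma_\varepsilon$ on $\{i,j\}\cup\mathbf{k}$, then
\begin{equation}
\Xi_{i,j|\mathbf{k}}=-P_{i,j}\big/\sqrt{P_{i,i}P_{j,j}}.\label{E_partial}
\end{equation}
The innovations are faithful to a DAG if $\Xi_{i,j|\mathbf{k}}=0$ exactly when $\mathbf{k}$ d-separates $i$ and $j$. The identifiable object is the Markov equivalence class of the DAG, represented by its completed partially directed graph $G$.

We need one fact about the PC algorithm. Under faithfulness, if its tests of $\Xi_{i,j|\mathbf{k}}=0$ are correct whenever $|\mathbf{k}|$ is at most the maximal degree of the DAG, then it performs no other tests and returns $G$ (Spirtes et al., 2000, Meek, 1995; see Harris and Drton, 2013, Theorem 1 of the arXiv version).

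\section{Estimation Algorithms\label{S_algos}}

We restate the procedure of CS. Write $[d]=\{1,\dots,d\}$, $e_i$ for the $i^{th}$ coordinate vector and $|\cdot|_q$ for the $\ell_q$ norm. Sets used as subscripts select rows and columns. The tuning parameters are $\lambda$, $\tau$ and $\alpha$.

\begin{algo}\label{A_scale}\upshape (Scaling matrix) Let $\hat\rho$ be the matrix of Spearman correlations of $W_t=(X_t',X_{t-1}')'$, $t\in[n]$. Apply $r\mapsto2\sin(\pi r/6)$ to each entry, and replace the two diagonal $K\times K$ blocks by their average. Call the result $\hat\Sigma$.\end{algo}

\begin{algo}\label{A_select}\upshape (Selection) For $i\in[2K]$, call $x\in\mathbb{R}^{2K}$ admissible if
\begin{align*}
\text{(CLIME)}\quad& |\hat\Sigma x-e_i|_\infty\leq\lambda,\\
\text{(Lasso)}\quad& x_i=1\ \text{ and }\ (\hat\Sigma x)_j\in-\lambda\,\partial|x_j|\ \text{ for all }j\neq i,
\end{align*}
according to the method chosen. Here $\partial|z|=\{\sign(z)\}$ for $z\neq0$ and $\partial|0|=[-1,1]$. Let $\hat x^{(i)}$ be an admissible vector of least $\ell_1$ norm, and set $\hat S_i=\{j:|\hat x^{(i)}_j|\geq\tau\}$.\end{algo}

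\begin{algo}\label{A_refit}\upshape (Refitting) For $T=\hat S_i$, let $\hat\Theta^{(i)}\in\mathbb{R}^{2K}$ equal $\hat\Sigma_{T,T}^{-1}(e_i)_T$ on $T$ and zero elsewhere. Let $\hat\Theta$ be the average of the matrix with these columns and its transpose. Set $\hat\Sigma_\varepsilon=\hat\Theta_{11}^{-1}$ and $\hat A=-\hat\Theta_{11}^{-1}\hat\Theta_{12}$.\end{algo}

\begin{algo}\label{A_pc}\upshape (Graph) Compute $\hat\Xi_{i,j|\mathbf{k}}$ from $\hat\Sigma_\varepsilon$ as in (\ref{E_partial}). Let $\hat G$ be the output of the PC algorithm when $\Xi_{i,j|\mathbf{k}}=0$ is accepted if and only if
\[
\sqrt{n-|\mathbf{k}|-3}\;\big|g(\hat\Xi_{i,j|\mathbf{k}})\big|\leq\Phi^{-1}(1-\alpha/2),
\]
where $g(r)=\frac12\ln\frac{1+r}{1-r}$ and $\Phi$ is the standard normal distribution function.\end{algo}

The Lasso condition is equation (8) of CS for the regression coefficients $e_i-x$. CS treat its solution as unique. Because $\hat\Sigma$ can be indefinite (Xue and Zou, 2012), there may be several solutions, and the least $\ell_1$ norm only serves to choose among them. The proof also covers any global minimizer of the Lasso criterion. If some step is undefined, we count the outcome as $\hat G\neq G$.

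\section{Asymptotic Analysis of the Algorithms\label{S_asym}}

\subsection{Additional Notation}

For a matrix, $|\cdot|_\infty$ is the largest absolute entry and $|\cdot|_\op$ the largest singular value. Let $S_i$ be the support of $\Theta e_i$, let $w=\max_i|\Theta e_i|_1$, and let $\theta_{\min}$ be the smallest modulus of a nonzero entry of $\Theta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$. The model and the tuning parameters may vary with $n$.

\subsection{Assumptions}

\begin{condition}\label{C_model}(Model) The data are generated as in Section \ref{S_model}.\end{condition}

\begin{condition}\label{C_dim}(Dimension) $2\leq K\lesssim n^{\eta_K}$ with $\eta_K<\infty$.\end{condition}

\begin{condition}\label{C_sparse}(Sparsity) $w\leq\omega$ and $\max_i|S_i|\leq s\lesssim n^{\eta_s}$ with $\eta_s<1/2$.\end{condition}

\begin{condition}\label{C_min}(Identifiability) $\theta_{\min}\gtrsim n^{-\eta_\theta}$ with $\eta_\theta<1/2$.\end{condition}

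\begin{condition}\label{C_eig}(Eigenvalues) $|A|_\op\leq\varphi$ for a constant $\varphi<1$, and the spectrum of $\Sigma_\varepsilon$ lies in a fixed compact subset of $(0,\infty)$.\end{condition}

\begin{condition}\label{C_faith}(Faithfulness) The innovations are faithful to a DAG. Every nonzero $\Xi_{i,j|\mathbf{k}}$ with $|\mathbf{k}|\leq s$ has modulus at least $c_n\asymp n^{-\eta_c}$, where $\eta_c\geq0$.\end{condition}

\begin{condition}\label{C_tune}(Tuning) $\lambda\geq c\,\omega\sqrt{\ln K/n}$, $w\lambda=o(\tau)$ and $\tau=o(\theta_{\min})$. Here $c$ is a large enough constant, determined by the bounds in Assumption \ref{C_eig} alone.\end{condition}

\subsection{Remarks on the Assumptions}

\paragraph{Assumptions \ref{C_model}--\ref{C_eig}.} These are the five assumptions of CS, without their lower bound on the singular values of $A$. They have the following consequence.

\begin{lemma}\label{L_path}The covariance matrix of $Y=(Z_0',\dots,Z_n')'$ has its eigenvalues in an interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$ that depends only on the bounds in Assumption \ref{C_eig}. So does $\Sigma$, and $w\lesssim\sqrt{\min\{s,K\}}$.\end{lemma}

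\paragraph{Assumption \ref{C_faith}.} In the statement of their Theorem 8, CS give only the order of $c_n$. In its proof they specify that $c_n$ is as in Kalisch and B\"uhlmann (2007), that is, a lower bound on the nonzero partial correlations. Section \ref{S_ex1} shows that this is indispensable.

\paragraph{Assumption \ref{C_tune}.} CS take $\lambda=c\,\omega\sqrt{\ln K/n}$ and $\tau=o(\theta_{\min})$, with $\omega\lambda=o(\tau)$ for CLIME and $\lambda=o(\tau)$ for Lasso. They introduce $\omega$ as a constant, in which case both sets of conditions imply ours. They also remark that $\omega$ may diverge. For CLIME, their conditions still imply ours. For Lasso, $\lambda=o(\tau)$ is then no longer sufficient for the theorem (Section \ref{S_ex2}). The proof of their Theorem 3 needs $\tau$ to dominate an error of order $s\lambda$, and we ask for less, as $w\lesssim\sqrt s$.

\subsection{Consistency of the PC Algorithm}

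\begin{theorem}\label{T_main}Let the Assumptions hold, use either Lasso or CLIME, and set $\alpha=2(1-\Phi(n^{1/2}c_n/2))$. If $2\eta_c+3\eta_s<1$, then
\[
\Pr(\hat G\neq G)\lesssim n^{-p}\qquad\text{for every constant }p<\infty .
\]
If $\omega$ is bounded, the same holds under the weaker condition $2\eta_c+2\eta_s<1$.\end{theorem}

The first assertion is Theorem 8 of CS. One choice of tuning parameters serves for all $p$, and $K$ need not diverge.

\subsection{Consistency of the Model Parameters}

Suppose that all edges of $G$ are directed, and let $\kappa$ be the largest number of children of a vertex. Let row $i$ of the $K\times K$ matrix $\Delta$ hold the coefficients of the regression of $\varepsilon_{t,i}$ on its parents, with zeros elsewhere. Define $\hat\Delta$ likewise from $\hat\Sigma_\varepsilon$ and $\hat G$. Up to a permutation of the variables, $\Delta$ and $(I-\Delta)^{-1}$ are the structural matrices $D$ and $H$ of CS. For bounded $\omega$, the rates in their Theorems 7 and 9 follow from the same argument.

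\begin{corollary}\label{T_cor}In Theorem \ref{T_main}, let $\omega$ be bounded and $2\eta_c+3\eta_s<1$. Then $|\hat\Sigma_\varepsilon-\Sigma_\varepsilon|_\op$ and $|\hat A-A|_\op$ are $O_P(s\sqrt{\ln K/n})$. If all edges of $G$ are directed, then $|\hat\Delta-\Delta|_\op$ and $|(I-\hat\Delta)^{-1}-(I-\Delta)^{-1}|_\op$ are $O_P(s\sqrt{\kappa\ln K/n})$.\end{corollary}

\section{Conclusion\label{S_concl}}

Consistency of the estimated causal graph follows from one deviation bound for rank correlations and elementary matrix perturbation. The deviation bound uses the dynamics only through the eigenvalue bounds of Lemma \ref{L_path} and the geometric decay of the autocovariances. It therefore holds for any stationary latent Gaussian process with these two properties.

\section*{Appendix}
\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}

\section{Remarks on the Lower Bound for Partial Correlations\label{S_ex1}}

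Take $K=2$, $A=I/2$, $c_n=n^{-1/4}$, and innovations with correlation $c_n/4$. With $\lambda\asymp n^{-1/2}$ and $\tau=n^{-1/3}$, all the Assumptions can be met except for the lower bound in Assumption \ref{C_faith}. That bound is not used to derive (\ref{E_uniform}) below, so the estimated correlation is $c_n/4+o_P(c_n)$. The test threshold is asymptotic to $c_n/2$. Hence the only edge is deleted with probability tending to one.

\section{Remarks on the Lasso Threshold When $\omega$ Diverges\label{S_ex2}}

Fix a large $m$ and let $K=m+2$. Let $P$ be symmetric with unit diagonal and
\[
P_{1,2}=\theta,\qquad P_{1,l}=P_{2,l}=-\frac{1}{4\sqrt m},\qquad P_{k,l}=-\frac1{4m}\qquad(k,l\geq3,\ k\neq l).
\]
For small $\theta\geq0$, $|P-I|_\op\leq0.7$. Let $\Gamma$ be the correlation matrix of $P^{-1}$, and take $A=I/2$ and $\Sigma_\varepsilon=3\Gamma/4$. Every block of $\Theta$ is a fixed multiple of $\Gamma^{-1}$, and $\Theta_{2,1}/\Theta_{1,1}=\theta$. For $l\in L:=[2K]\setminus\{1,2,K+1,K+2\}$, the entries $\Theta_{l,1}$ and $\Theta_{l,2}$ are equal and of exact order $m^{-1/2}$. Let $M\asymp\sqrt m$ be the value of $\sum_{l\in L}|\Theta_{l,1}|$ at $\theta=0$. Set
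\[
\lambda=n^{-1/4},\qquad\tau=m^{1/4}\lambda,\qquad\theta=M\lambda,\qquad c_n=n^{-1/3},
\]
and first let $n\to\infty$ with $m$ fixed.

Marginalizing over variable $l$ replaces $P_{i,j}$ by $P_{i,j}-P_{i,l}P_{l,j}/P_{l,l}$. At $\theta=0$ such steps can only lower the off-diagonal entries, and the first one with $l\geq3$ makes $P_{1,2}$ negative. Thus all partial correlations have positive limits, except that of $1$ and $2$ given the rest, which is $-\theta$. For large $n$, Assumption \ref{C_faith} holds with a complete DAG.

Now consider Lasso for $i=1$, and use (\ref{E_error}) below. There, $\zeta=O_P(\lambda)$, $q_1=0$ and $|q|_\infty\leq\lambda+o_P(\lambda)$. Since $\hat x^{(1)}$ is consistent, $q_l=-\lambda\sign(\Theta_{l,1})+o_P(\lambda)$ for $l\in L$. Therefore
\[
\hat x^{(1)}_2=\theta+(\Theta q)_2+\zeta\Theta_{2,1}=\theta-M\lambda+\sum_{l\in\{2,K+1,K+2\}}\Theta_{2,l}q_l+o_P(\lambda).
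\]
The first two terms cancel, and $|\Theta|_\infty$ is bounded uniformly in $m$. So $2\notin\hat S_1$ with probability tending to one, and by symmetry $1\notin\hat S_2$. Then $\hat\Theta_{1,2}=0$, the estimated partial correlation of $1$ and $2$ given the rest vanishes, and $\hat G$ cannot be complete.

Finally, let $m\to\infty$ slowly enough that these conclusions persist and $m\leq\ln n$. Define $\omega$ by $\lambda=c\,\omega\sqrt{\ln K/n}$, and take $s=2K$ and $\eta_s=1/10$. Then $w\leq\omega$, $\theta_{\min}\asymp\sqrt m\lambda$, $\lambda=o(\tau)$, $\tau=o(\theta_{\min})$, $s\lambda\to0$ and $2\eta_c+3\eta_s<1$. All the conditions stated by CS for Lasso hold, yet $\Pr(\hat G=G)\to0$. In this example $\omega$ is much larger than $w$. We do not decide whether $\lambda=o(\tau)$ would suffice under the extra restriction $\omega\asymp w\to\infty$.

\section*{Supplementary Material}
\setcounter{section}{0}\renewcommand{\thesection}{S.\arabic{section}}
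\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Proofs\label{S_proofs}}

We take $n$ large. In the lemmas, all constants depend only on the bounds in Assumption \ref{C_eig}. For a bounded measurable $F:\mathbb{R}^d\to\mathbb{R}$, let $\osc_lF(y)=\sup_{r\in\mathbb{R}}|F(y+re_l)-F(y)|$. We use the inequality
\begin{equation}
\Pr\big(|F(\xi)-\E F(\xi)|>z\big)\leq2e^{-z^2/2},\qquad z>0,\label{E_conc}
\end{equation}
in two standard cases. The first is when $\xi$ has independent coordinates and $\sum_l(\osc_lF)^2\leq1$ everywhere (Maurer, 2006; Boucheron et al., 2013, Theorem 6.7, applied to $\pm F$). The second is when $\xi$ is standard Gaussian and $F$ is $1$-Lipschitz (Boucheron et al., 2013, Theorem 5.6). We also use the formula of Sheppard (1899): centred jointly Gaussian $U,V$ with correlation $r$ satisfy $\E\sign(U)\sign(V)=\frac2\pi\arcsin r$.

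\subsection{Proof of Lemma \ref{L_path}}

Let $u_t\in\mathbb{R}^K$, $t\in\mathbb{Z}$, vanish outside $0\leq t\leq n$, and put $v_t=\sum_{r\geq0}(A')^ru_{t+r}$. By (\ref{E_var}), $\sum_tu_t'Z_t=\sum_tv_t'\varepsilon_t$, whose variance is of exact order $|v|_2^2=\sum_t|v_t|_2^2$. Since $u_t=v_t-A'v_{t+1}$, we have $(1-\varphi)|v|_2\leq|u|_2\leq(1+\varphi)|v|_2$. This proves the first claim. The second follows because $\Sigma$ is the covariance matrix of a subvector of $Y$. Lastly, $|\Theta e_i|_1\leq|S_i|^{1/2}|\Theta|_\op$.

\subsection{Exponential Inequality for the Rank Correlations}

\begin{lemma}\label{L_gauss}Let $Y$ be as in Lemma \ref{L_path}. If $F$ is bounded and measurable with $\sum_l(\osc_lF)^2\leq1$ everywhere, then
\[
\Pr\big(|F(Y)-\E F(Y)|>z\big)\leq4\exp\{-\sigma_{\min}z^2/(8\sigma_{\max})\},\qquad z>0.
\]
In particular, $\Var F(Y)\lesssim1$.\end{lemma}

\begin{proof}Put $\sigma=\sigma_{\min}^{1/2}$. In law, $Y=V+\sigma\xi$, where $V$ and $\xi$ are independent centred Gaussian vectors and $\xi$ is standard. Let $H(v)=\E F(v+\sigma\xi)$. Conditionally on $V$, the first case of (\ref{E_conc}) applies to $F(Y)-H(V)$.

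Differentiating the Gaussian density gives $\sigma\partial_lH(v)=\E[\xi_lF(v+\sigma\xi)]$. This expectation is unchanged if we subtract from $F(v+\sigma\xi)$ its value with $\xi_l$ set to zero. By Cauchy--Schwarz,
\[
\sigma^2|\nabla H(v)|_2^2\leq\sum_l\E\big[\osc_lF(v+\sigma\xi)^2\big]\leq1 .
\]
Hence $H(V)$ is a $(\sigma_{\max}/\sigma_{\min})^{1/2}$-Lipschitz function of a standard Gaussian vector, and the second case of (\ref{E_conc}) applies to $H(V)-\E F(Y)$. Add the two bounds at level $z/2$.\end{proof}

By Lemma \ref{L_path}, the latent sample almost surely has no ties, so it has the same ranks as the observed one. From now on we may therefore take $W_t=(Z_t',Z_{t-1}')'$. Let $R$ be the $n\times2K$ matrix of centred ranks multiplied by $2/n$. Then
\begin{equation}
R_{t,k}=\frac1n\sum_{a=1}^n\sign(W_{t,k}-W_{a,k}),\qquad\hat\rho=\frac{3n}{n^2-1}R'R.\label{E_ranks}
\end{equation}

\begin{lemma}\label{L_form}There is a constant $C$ such that, whenever $|u|_2,|v|_2\leq1$ and $1\leq z\leq\sqrt n$,
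\[
\Pr\big(|u'(\hat\rho-\E\hat\rho)v|>Cz/\sqrt n\big)\leq8e^{-z^2}.
\]\end{lemma}

\begin{proof}By polarization with the vectors $(u\pm v)/2$, it suffices to treat $u=v$ with $4$ in place of $8$. Regard $y=Ru$ as a function of $Y$, and put $\mu_k=|u_k|+|u_{K+k}|$, so that $\sum_{k\leq K}\mu_k^2\leq2$. The coordinate $Z_{t,k}$ appears only as $W_{t,k}$ and $W_{t+1,K+k}$. By (\ref{E_ranks}), changing it moves $y_a$ by at most
\[
d_a=2\mu_k\big(n^{-1}+1_{\{a\in\{t,t+1\}\}}\big).
\]
For fixed $a$, the sum of $d_a^2$ over $(t,k)$ is bounded, so $\Var y_a\lesssim1$ by Lemma \ref{L_gauss}. Also $\E y_a=0$, as $y_a$ is odd in $Y$. Hence $F:=(n+|y|_2^2)^{1/2}$ satisfies $\E F\lesssim\sqrt n$.

With $y_0=y_{n+1}=0$, the same change moves $F^2$ by at most
\[
\sum_ad_a(2|y_a|+d_a)\lesssim\mu_k\big(1+|y_t|+|y_{t+1}|+|y|_2/\sqrt n\big).
\]
Summing the squares of these bounds over $(t,k)$ gives at most a constant times $F^2$. As $|\tilde F-F|\leq|\tilde F^2-F^2|/F$ for any $\tilde F\geq0$, it follows that $\sum_l(\osc_lF)^2\lesssim1$. By Lemma \ref{L_gauss}, $\Var F\lesssim1$, and $|F-\E F|\lesssim z$ outside an event of probability $4e^{-z^2}$. Outside that event,
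\[
\big||y|_2^2-\E|y|_2^2\big|=\big|(F-\E F)(F+\E F)-\Var F\big|\lesssim z\sqrt n .
\]
Multiply by $3n/(n^2-1)$.\end{proof}

Write $\Lambda=\hat\Sigma-\Sigma$. The next lemma defines the event on which the rest of the proof takes place. Its parameter $N$ lets us lower the failure probability without raising $\delta$, and hence without raising $\lambda$.

\begin{lemma}\label{L_event}There is a constant $c_0$ with the following property. Let $\delta=c_0\sqrt{\ln K/n}$, and let $N\geq1$ be an integer with $7N\ln K\leq n$. Let $E_N$ be the event that, in every row of $\Lambda$, the moduli of any $N$ or fewer entries sum to at most $N\delta$. Then $\Pr(E_N)\geq1-8K^{-N}$. On $E_N$,
\begin{equation}
|\Lambda|_\infty\leq N\delta\qquad\text{and}\qquad|\Lambda x|_\infty\leq\delta\big(|x|_1+N|x|_2\big)\ \text{ for all }x.\label{E_event}
\end{equation}\end{lemma}

\begin{proof}Put $\rho_{i,j}=\frac6\pi\arcsin(\Sigma_{i,j}/2)$. By (\ref{E_ranks}),
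\[
\E\hat\rho_{i,j}=\frac3{n^3-n}\sum_{t,a,b}\E\sign(W_{t,i}-W_{a,i})\sign(W_{t,j}-W_{b,j}).
\]
For all but $O(n^{5/2})$ triples, $t,a,b$ are more than $\sqrt n$ apart from each other. Covariances of $Z$ at lag $r$ are $O(\varphi^r)$. For such triples, the two differences therefore have variances $2+O(1/n)$ and covariance $\Sigma_{i,j}+O(1/n)$. By Sheppard's formula, the summand is $\rho_{i,j}/3+O(1/n)$. Thus $|\E\hat\rho-\rho|_\infty\lesssim n^{-1/2}$.

Apply Lemma \ref{L_form} with $z=\sqrt{7N\ln K}$, with $u=e_i$, and with $\sqrt N\,v$ a vector in $\{0,\pm1\}^{2K}$ having at most $N$ nonzero entries. There are at most $2K(4K+1)^N\leq K^{6N}$ such pairs. Taking the bias into account, with probability at least $1-8K^{-N}$ the moduli of any $N$ or fewer entries in any row of $\hat\rho-\rho$ have sum $\lesssim N\sqrt{\ln K/n}$. The map $r\mapsto2\sin(\pi r/6)$ is Lipschitz and sends $\rho_{i,j}$ to $\Sigma_{i,j}$. The diagonal blocks of $\Sigma$ are equal, so averaging at most doubles the bound. This proves the claim on $\Pr(E_N)$.

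On $E_N$, the $N$ largest moduli in a row (all of them, if $2K\leq N$) sum to at most $N\delta$, and so each remaining one is at most $\delta$. This gives (\ref{E_event}).\end{proof}

\subsection{Deterministic Lemmas for the Precision Matrix Estimator}

Let $v^{(i)}=\Theta e_i$ for CLIME and $v^{(i)}=\Theta e_i/\Theta_{i,i}$ for Lasso. Since $1\leq\Theta_{i,i}\lesssim1$, this vector has support $S_i$, $\ell_1$ norm at most $w$, and nonzero entries of modulus $\gtrsim\theta_{\min}$.

\begin{lemma}\label{L_select}Suppose that $\lambda\geq7w\delta$ and $N^2\delta\to0$. On $E_N$, every $\hat x^{(i)}$ exists and $|\hat x^{(i)}-v^{(i)}|_\infty\lesssim w\lambda+w^2N\delta$.\end{lemma}

\begin{proof}Drop the superscript. We first find an admissible vector of $\ell_1$ norm at most $5w$. Minimize
\[
Q(x)=\tfrac12x'\hat\Sigma x-x_i+\lambda|x|_1
\]
over the compact set of $x=v+h$ with $|h|_1\leq4w$, imposing also $h_i=0$ for Lasso. For both methods $h'(\Sigma v-e_i)=0$. If $|h|_1=4w$, then (\ref{E_event}) gives
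\begin{align*}
Q(v+h)-Q(v)&=\tfrac12h'\Sigma h+(v+h/2)'\Lambda h+\lambda\big(|v+h|_1-|v|_1\big)\\
&\geq\tfrac12\sigma_{\min}|h|_2^2-3w\delta\big(4w+N|h|_2\big)+2w\lambda\\
&\geq w^2\delta\Big(2-\frac{9N^2\delta}{2\sigma_{\min}}\Big)>0,
\end{align*}
where the last line minimizes over $|h|_2$. So the norm constraint is slack at a minimizer $x$. Hence $(\hat\Sigma x-e_i)_j\in-\lambda\,\partial|x_j|$ in every coordinate that is free to vary, and $x$ is admissible. The admissible set is closed, so $\hat x$ exists and $|\hat x|_1\leq5w$. (If the Lasso criterion has a global minimizer, then $Q$ is convex on $\{x_i=1\}$, and the display gives the same bound for every such minimizer.)

Now $\Sigma(\hat x-v)=(\hat\Sigma\hat x-\Sigma v)-\Lambda\hat x$. By admissibility, this equals $q+\zeta e_i$ with $|q|_\infty\leq\lambda+5wN\delta$, where $\zeta=0$ for CLIME and $q_i=0$ for Lasso. Thus
\begin{equation}
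\hat x-v=\Theta q+\zeta\Theta e_i,\qquad|\Theta q|_\infty\leq w|q|_\infty.\label{E_error}
\end{equation}
For Lasso, $\hat x_i=v_i$, so $|\zeta|=|(\Theta q)_i|/\Theta_{i,i}\leq w|q|_\infty$. Since $|\Theta|_\infty\lesssim1$, the lemma follows.\end{proof}

If every row of a matrix $B$ has at most $m$ nonzero entries, Cauchy--Schwarz gives $|Bx|_2^2\leq m\sum_{i,j}B_{j,i}^2x_i^2$. Therefore
\begin{equation}
|B|_\op\leq\sqrt m\,\max_i|Be_i|_2.\label{E_sparse}
\end{equation}

\begin{lemma}\label{L_refit}Suppose that $mN\delta\to0$, that $S_i\subseteq\hat S_i$ and $|\hat S_i|\leq m$ for all $i$, and that no index lies in more than $m$ of the sets $\hat S_i$. On $E_N$, $|\hat\Theta-\Theta|_\op\lesssim mwN\delta$.\end{lemma}

\begin{proof}Let $T=\hat S_i$. As $|\Lambda_{T,T}|_\op\leq mN\delta\to0$, the eigenvalues of $\hat\Sigma_{T,T}$ exceed $\sigma_{\min}/2$. As $T\supseteq S_i$, we have $\Sigma_{T,T}\Theta_{T,i}=(e_i)_T$. Hence $\hat\Theta^{(i)}-\Theta e_i$ vanishes off $T$ and equals $-\hat\Sigma_{T,T}^{-1}\Lambda_{T,T}\Theta_{T,i}$ on $T$. Its Euclidean norm is $\lesssim\sqrt m\,wN\delta$. Apply (\ref{E_sparse}) to the matrix with these columns. Averaging with the transpose does not increase the operator norm.\end{proof}

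\subsection{Proof of Theorem \ref{T_main}}

Take $c=7c_0$ in Assumption \ref{C_tune}, so that $\lambda\geq7w\delta$. Fix $p>0$, on which constants may now depend, and let $N=\lceil p\ln n/\ln K\rceil$. Then $N\ln K\lesssim\ln n$, so $N\delta\lesssim n^{-1/2}\ln n$ and $N^2\delta\to0$. By Lemma \ref{L_event}, $E_N$ fails with probability at most $8n^{-p}$. We show that $\hat G=G$ on $E_N$ for all large $n$.

\paragraph{The precision matrix.} Fix $\gamma>0$ with $\gamma<1/2-\eta_\theta$ and $2\eta_c+3\gamma<1$.

If $K>n^\gamma$, then $N$ is bounded and the error in Lemma \ref{L_select} is $O(w\lambda)=o(\tau)$. Since $\tau=o(\theta_{\min})$, we get $\hat S_i=S_i$ for all $i$. Put $m=s$. By symmetry of $\Theta$, no index lies in more than $m$ of these sets.

If $K\leq n^\gamma$, then $w^2\lesssim n^\gamma$ and the error is $O(w\lambda+n^{\gamma-1/2}\ln n)=o(\theta_{\min})$. Hence $\hat S_i\supseteq S_i$ for all $i$. Put $m=2K$.

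In both cases Lemma \ref{L_refit} applies and $w\lesssim\sqrt m$. Consequently,
\[
|\hat\Theta-\Theta|_\op\lesssim mwN\delta\lesssim m^{3/2}n^{-1/2}\ln n=o(c_n).
\]
If $\omega$ is bounded, $m^{3/2}$ can be replaced by $m$, and $2\eta_c+2\eta_s<1$ is enough.

\paragraph{The partial correlations.} The matrix $P$ in (\ref{E_partial}) is obtained from $\Theta$ by twice taking a principal submatrix and inverting it. Consider symmetric matrices with eigenvalues bounded away from zero and infinity. Both operations preserve this property. On such matrices, both are Lipschitz in operator norm uniformly in the dimension, because $B_1^{-1}-B_2^{-1}=B_1^{-1}(B_2-B_1)B_2^{-1}$. So the sample version of $P$ satisfies $|\hat P-P|_\op=o(c_n)$, uniformly in $i,j,\mathbf{k}$. The entries of $P$ are bounded and its diagonal is bounded away from zero. Hence
\begin{equation}
\max_{i,j,\mathbf{k}}\big|\hat\Xi_{i,j|\mathbf{k}}-\Xi_{i,j|\mathbf{k}}\big|=o(c_n).\label{E_uniform}
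\end{equation}

\paragraph{The tests.} Adjacent vertices $i,j$ are never d-separated, so faithfulness gives $\Theta_{i,j}\neq0$. The maximal degree of the DAG is therefore at most $s=o(n)$. For $|\mathbf{k}|\leq s$, Algorithm \ref{A_pc} accepts $\Xi_{i,j|\mathbf{k}}=0$ exactly when
\[
\big|g(\hat\Xi_{i,j|\mathbf{k}})\big|\leq\frac{c_n}2\sqrt{\frac n{n-|\mathbf{k}|-3}}=\big(\tfrac12+o(1)\big)c_n .
\]
If $\Xi_{i,j|\mathbf{k}}=0$, the left hand side is $o(c_n)$ by (\ref{E_uniform}). Otherwise it is at least $(1-o(1))c_n$, by (\ref{E_uniform}), Assumption \ref{C_faith} and $|g(r)|\geq|r|$. All these tests are correct, so $\hat G=G$ by the fact recalled in Section \ref{S_ident}.

\subsection{Proof of Corollary \ref{T_cor}}

For any fixed $N$, Lemma \ref{L_select} gives $\hat S_i=S_i$ on $E_N$, whatever the size of $K$. Since $\Pr(E_N)\geq1-8\cdot2^{-N}$, Lemma \ref{L_refit} shows that $|\hat\Theta-\Theta|_\op=O_P(s\delta)$. The Lipschitz properties used above transfer this rate to $\hat\Sigma_\varepsilon$ and $\hat A$. On $\{\hat G=G\}$, they also transfer it to the Euclidean norms of the rows of $\hat\Delta-\Delta$, uniformly. Each column of this matrix has at most $\kappa$ nonzero entries. Applying (\ref{E_sparse}) to its transpose gives $|\hat\Delta-\Delta|_\op=O_P(s\sqrt\kappa\,\delta)$, which is $o_P(1)$ as $\kappa\leq s$ and $3\eta_s<1$.

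Finally, $(I-\Delta)\Sigma_\varepsilon(I-\Delta)'$ is the covariance matrix of the structural shocks. It is diagonal, with entries no smaller than the least eigenvalue of $\Sigma_\varepsilon$. Hence $|(I-\Delta)^{-1}|_\op\lesssim1$, and the rate passes to the inverses.

\end{document}
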